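# ESTIMATING INTEGRATED SQUARED DENSITY DERIVATIVES FROM CONTAMINATED SAMPLES: EXACT ORDER OF THE MINIMAX RISK

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* We estimate $\int (f^{(k)})^2$ for a density of known non-integer Hölder smoothness $s>k$. The observations are i.i.d. from a law in a Huber or total variation neighbourhood of $f$, of known size $\epsilon\le 1/2$. For $k\ge1$ we find the minimax risk up to constant factors, for every $\epsilon$. The rates of Bickel and Ritov persist if and only if $\epsilon=O(n^{-1/2})$. For $k\ge0$ and $s>2k+1/4$, efficiency persists when $\epsilon=o(n^{-1/2})$. For $k\geq 1$ and $s<2k+1/4$, there is a range of $\epsilon$ in which the risk exceeds both the uncontaminated rate and the limiting bias by a power of $n$. In that range the two kinds of neighbourhood give different logarithmic factors.

*AMS subject classification:* 62G05, 62G20, 62G35.

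*Key words and phrases:* density derivatives, quadratic functional, gross errors, minimax rate, moment matching.

## 1. Introduction

Let $F$ be a distribution on the line with density $f$, and put $\theta_k(F)=\int\{f^{(k)}(x)\}^2dx$. Bickel and Ritov (1988) found how well this quantity can be estimated from $n$ observations on $F$ when $f$ has Hölder smoothness $s>k$. Efficient estimation is possible if $s>2k+1/4$. Otherwise the best rate is $n^{-\gamma}$, where
$$\gamma=4(s-k)/(4s+1).$$
Other functionals and classes are treated by Birgé and Massart (1995), Laurent (1996) and Goldenshluger and Lepski (2020). Unknown smoothness is treated by Efromovich and Low (1996), Giné and Nickl (2008) and Cleanthous, Georgiadis and Lepski (2024). All of this work requires the law of the observations itself to be smooth. The requirement is delicate, since $\theta_k$ is unbounded on every total variation neighbourhood.

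Here the observations come from a law $P$ which is only close to $F$, in the sense of Huber (1964) or in total variation. For non-integer $s$ and $k\ge1$ we determine the order of the minimax risk at every contamination level $\epsilon\le1/2$. The rates of Bickel and Ritov are the case $\epsilon=0$. For example, take $k=1$, $s=3/2$ and $\epsilon=n^{-\beta}$. The root mean square risk in Huber's model is then of order
$$n^{-2/7}\quad(\beta\ge\tfrac12),\qquad \Big(\frac{\epsilon^2}{n\log^3n}\Big)^{1/7}\quad(\tfrac38<\beta<\tfrac12),\qquad \epsilon^{2/3}\quad(0<\beta\le\tfrac38).$$
In the total variation model $\log^3n$ becomes $\log n$.

In robust density estimation the risk is typically the uncontaminated rate plus a bias depending only on $\epsilon$; see Chen, Gao and Ren (2016) and Liu and Gao (2019). The middle regime above is not of this form. The closest earlier results concern tests of an approximately specified null hypothesis. Ingster (2001), Canonne et al. (2022) and Kania et al. (2025) study such tests, and the last two papers obtain an intermediate regime up to logarithmic factors. Acharya, Sun and Zhang (2021) obtain one without such factors for discrete samples altered by an adversary. The power of $n$ in our middle regime is the counterpart of theirs.

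We use the duality between moment matching and polynomial approximation, as in Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Wu and Yang (2016). Carpentier et al. (2021) showed, for a Gaussian location parameter, that one-sided contamination leads to a logarithm to the power $3/2$. Our difficulty is that the contamination is one-sided only relative to an unknown function. It can fill a smooth dip of $f$ except for a narrow hole, and so imitate a removal of mass. Balancing this effect produces a second logarithm, $\kappa$ below. To our knowledge the resulting rates, and the estimator which attains them, are new.

## 2. Main results: the estimators and their risks

Let $s=m+\alpha>k$, with $m$ an integer and $0<\alpha<1$, and let $L>0$. Let $\mathbf F$ be the set of distributions whose density has $m$ continuous derivatives and satisfies
$$\|f^{(m)}(\cdot+\xi)-f^{(m)}\|_p\le L|\xi|^\alpha,\qquad |\xi|<1,\quad p=2,\infty .$$
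It contains the class $\mathbf F_{m,\alpha,g}$ of Bickel and Ritov whenever $\|g\|_2,\|g\|_\infty\le L$. We observe $X_1,\dots,X_n$, i.i.d. with law $P$. For some $F\in\mathbf F$ and a given $0\le\epsilon\le1/2$, one of the following models holds:

* (H) $P=(1-\epsilon)F+\epsilon Q$, with $Q$ an arbitrary probability measure;
* (V) $|P(E)-F(E)|\le\epsilon$ for all Borel sets $E$.

Both models increase with $\epsilon$, and (H) is contained in (V). We call the case $k\ge0$, $s>2k+1/4$ *regular*, and the case $k\ge1$, $k<s\le2k+1/4$ *irregular*. Constants $c,C$, and the meaning of "$n$ large", depend only on $k,s,L$. Put
$$\ell=\log(e+n\epsilon^2),\qquad \Lambda=\frac1{n\ell\epsilon^{2+1/s}},\qquad 
\kappa=\begin{cases}\min\{\ell,\log(e+\Lambda)\}&\text{in (H)},\\ 1&\text{in (V)},\end{cases}$$
with $\Lambda=\infty$ if $\epsilon=0$. The rate will be $\Delta_n=n^{-1/2}+\epsilon$ in the regular case, and
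$$\Delta_n=n^{-\gamma}+\Big(\frac{\epsilon^2}{n\ell\kappa^2}\Big)^{\gamma/2}+\epsilon^{2(s-k)/s}+\epsilon \tag{2.1}$$
in the irregular case.

We first split $\theta_k$ into levels. For a function $a$ write $a_h(x)=h^{-1}a(x/h)$. Let $\delta=\min(1,|s-2k|)/2$ and fix an integer $R>2s/\delta$. Let $\varphi$ be an even $C^\infty$ function supported in $[-1/4,1/4]$, with integral 1 and vanishing moments of orders $1,\dots,2R-1$. Then $\varphi-\varphi_2=\Psi^{(2m+2)}$ for a $C^\infty$ function $\Psi$ supported in $[-1/2,1/2]$. Put
$$a=(-1)^{m+1}\Psi^{(m+1+k)},\qquad b=(\varphi+\varphi_2)^{(m+1+k)},$$
except at level $j=0$, where $a=b=\varphi^{(k)}$. With $h=h_j=2^{-j}$, define
$$q_j=h^{-2k}\int(a_h*f)(b_h*f)\,dx .$$
By Lemma 1 below, $\theta_k(F)=\sum_{j\ge0}q_j$.

In the regular case let $H=n^{-2/(4s+1)}$. In the irregular case first replace $\epsilon$ by $\max(\epsilon,n^{-1/2})$, and then let
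$$H=\max\Big\{\epsilon^{1/s},\ \Big(\frac{\epsilon^2}{n\ell\kappa^2}\Big)^{1/(4s+1)}\Big\}. \tag{2.2}$$
Let $J$ be the least integer with $h_J\le H$, and put $d_j=h_j/h_J$. A level $j\le J$ is *fine* if we are in the irregular case, $H\le n^{-1/(2s+1)}\log n$ and $d_j\le\log^2n$. The other levels $j\le J$ are *coarse*.

*Coarse levels.* Let $\hat P_1,\hat P_2$ be the empirical measures of the two halves of the sample. Let $\psi_j$ be the projection of the line on $[-\bar\tau_j,\bar\tau_j]$, where $\bar\tau_j=C_0\{h^s+(\log n/nh)^{1/2}\}$ and $C_0$ is a large constant. Put
$$\hat q_j=h^{-2k}\int\psi_j(a_h*\hat P_1)\,\psi_j(b_h*\hat P_2)\,dx. \tag{2.3}$$

*Fine levels.* Here the thresholds must lie below the noise level, so clipping cannot be used. We estimate without bias a damped version of $q_j$. Let $\kappa_j=\kappa$ if $d_j\le\kappa$, and $\kappa_j=1$ otherwise. With $A$ a large constant, put
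$$y=d_j^{\delta},\qquad \tau=\tau_j=y\{e^{\kappa_j/20}h^s+(nh\ell)^{-1/2}\kappa_j^{-1}\},$$
$$N=\lceil e^{\kappa_j/(20s)}\rceil,\qquad\rho=A\kappa_j\tau N^{-1/4}.$$
Define the entire functions
$$G(z)=\int\varphi(x)\cos(x\sqrt z)\,dx,\qquad W(t)=G\Big(\frac{t^2}{(A\kappa_j\tau)^2}+\frac t{A^2\tau}\Big).$$
Fix a $C^\infty$ function $w\ge0$, supported in $[-1,1]$, with $w\ge1$ on $[-1/2,1/2]$. For a finite measure $P$ let
$$\mu=a_h*P,\qquad \nu=b_h*P,\qquad t=w_h*(P-\varphi_{Nh}*P).$$
Divide the line into *cells* of length $h$, and group them into *blocks* $I$ of $N$ consecutive cells. Put
$$V_I=\frac1{|I|}\int_I(\mu^2+\nu^2)\,dx,\qquad \Phi_I(P)=G(V_I/\rho^2)\int_I\mu\nu\,W(t)\,dx. \tag{2.4}$$
The same formulas define $\Phi_I$ for complex measures, without complex conjugation. The functional depends only on the restriction of $P$ to $I^*$, the union of $I$ and two blocks on either side. The factor $W$ suppresses points at which the local mass exceeds its background. It may be large when $t<0$, and the factor $G(V_I/\rho^2)$ limits the damage this can do.

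Let $n'=n/4$, and take an independent Poisson$(n')$ number of observations from the second half of the sample. Summing over all subsets $S$ of their indices, put
$$\hat\Phi_I=\sum_S (n')^{-|S|}\Big[\prod_{i\in S}\frac{\partial}{\partial z_i}\Big]\Phi_I\Big(\sum_{i\in S}z_i\delta_{X_i}\Big)\Big|_{z=0}. \tag{2.5}$$
Let $\bar f$ bound all densities in $\mathbf F$. Flag a cell if it contains more than a fraction $8\bar fh$ of the first half of the sample. Keep the block $I$ if $I^*$ contains no flagged cell, and put $\hat q_j=h^{-2k}\sum_{I\text{ kept}}\hat\Phi_I$.

The estimator is $\hat\theta_k=\sum_{j\le J}\hat q_j$. In the irregular case we project it on $[0,\sup_{\mathbf F}\theta_k]$, and set it to 0 if the Poisson number exceeds the number of available observations. Averaging over that number removes the randomization without increasing the risk.

**Theorem 1:** *In either model the following hold uniformly in $F\in\mathbf F$, $P$ and $0\le\epsilon\le1/2$.*

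(i) *If $k\ge0$ and $s>2k+1/4$, then $\hat\theta_k$ does not depend on $\epsilon$, and*
$$\hat\theta_k-\theta_k(F)=\frac2n\sum_{i=1}^n\{(-1)^kf^{(2k)}(X_i)-\theta_k(F)\}+\mathcal R_n, \tag{2.6}$$
*where $(E\mathcal R_n^2)^{1/2}\le C\epsilon+o(n^{-1/2})$. In particular $E\{\hat\theta_k-\theta_k(F)\}^2\le C\Delta_n^2$ for $n$ large. If $F$ is fixed and $\epsilon=o(n^{-1/2})$, then $\sqrt n\{\hat\theta_k-\theta_k(F)\}$ is asymptotically centred normal with the efficient variance $4\operatorname{var}_Ff^{(2k)}(X)$.*

(ii) *If $k\ge1$ and $k<s\le2k+1/4$, then $E\{\hat\theta_k-\theta_k(F)\}^2\le C\Delta_n^2$ for $n$ large, with $\Delta_n$ given by (2.1).*

**Theorem 2:** *In the regular and the irregular case, and in either model, for $n$ large, every $0\le\epsilon\le1/2$ and every estimator $T_n$,*
$$\sup_{F,P}P^n\{|T_n-\theta_k(F)|\ge c\Delta_n\}\ge1/4 .$$
*The supremum may be restricted to $F\in\mathbf F\cap\mathbf F_{m,\alpha,g}$, where $g$ is $L$ times the indicator of a sufficiently long fixed interval.*

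The last two terms of (2.1) are the bias which remains as $n\to\infty$. Since $\kappa\le\ell$, the risk has its uncontaminated order exactly when $n\epsilon^2$ is bounded. Suppose that $k\geq1$, $s<2k+1/4$ and $\epsilon=n^{-\beta}$, where
$$\max\{s/(2s+1),\ 2(s-k)/(4k+1)\}<\beta<1/2 .$$
Then the second term of (2.1) exceeds the others by a power of $n$. The factor $\ell\kappa^2$ is of order $\log^3n$ in (H) and $\log n$ in (V).

We do not treat integer $s$, or the case $k=0$, $s\le1/4$. The estimator uses $s$ and $L$, and in (ii) also $\epsilon$.

## 3. Proofs

Three lemmas are needed. They are proved after the theorems. We write $\|\xi\|_{(p)}=(E|\xi|^p)^{1/p}$ for a random variable $\xi$.

**Lemma 1:** *For $F\in\mathbf F$, $p=2,\infty$, $i\le m$ and $0<h\le1$,*
$$\|f^{(i)}\|_p\le C,\qquad \|\varphi_h*f-f\|_p+\|a_h*f\|_p+\|b_h*f\|_p\le Ch^s,$$
*where the level-0 kernels are used only with $h=1$. Moreover $\sum_{j\le J}q_j=\|(\varphi_{h_J}*f)^{(k)}\|_2^2$ and $|\theta_k(F)-\sum_{j\le J}q_j|\le Ch_J^{2(s-k)}$.*

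**Lemma 2:** *Let (2.5) be computed from a Poisson process of intensity $n'P$. Let $Z=(Z'+iZ'')/\sqrt2$, where $Z',Z''$ are independent real Gaussian white noises with variance measure $P/n'$. Then $E\hat\Phi_I=\Phi_I(P)$ and, for every $z\ge1$,*
$$\operatorname{var}\hat\Phi_I\le z^{-2}E|\Phi_I(P+zZ)|^2 .$$

**Lemma 3:** *Let $r$ be an integer, $1\le\kappa\le r$, $B>0$, $M\ge0$ and $\tau=B/(r\kappa)$. Put*
$$\omega(x)=\tau+|x|+M\tau^{-1}x^21_{\{x<0\}}.$$
*Suppose that $M\le C'e^\kappa$ or that $r\le2\kappa$. For $0<\eta\le\tau/4$ there is a signed measure $\lambda$ on $[-B,B]$ such that*
$$\int p\,d\lambda=\tfrac12\{p(\eta)+p(-\eta)\}-p(0)$$
*for all polynomials $p$ of degree at most $r$, and $\int\omega\,d|\lambda|\le C\eta^2/\tau$. Here $C$ depends only on $C'$.*

*Proof of Theorem 1:* We begin with the coarse levels. In both cases $h_J\ge cn^{-2/(4s+1)}$; in the irregular case this follows from $n\epsilon^2\ge c\ell^3$. Thus $nh_J$ exceeds a positive power of $n$.

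Couple the sample with an i.i.d. sample $X_i^0$ from $F$, so that the number $n^*$ of differing observations is binomial with success probability at most $\epsilon$. Then $\|n^*/n\|_{(2)}\le2\epsilon+1/n$. Changing one observation changes (2.3) by at most $Ch^{-2k}\bar\tau_j/n$.

Let $\hat F_1,\hat F_2$ be the empirical measures of the halves of the $X_i^0$. Let $q_j^0$ be (2.3) computed from them without clipping. By Lemma 1 and Bernstein's inequality, the event $|a_h*\hat F_1(x)|>\bar\tau_j$ has probability at most $n^{-C'}$, even conditionally on any one observation. Here $C'$ can be made arbitrarily large by the choice of $C_0$. Hence
$$E\int|a_h*\hat F_1|\,1\{|a_h*\hat F_1|>\bar\tau_j\}\,dx\le Cn^{-C'},$$
and likewise for $b_h*\hat F_2$. These convolutions have supremum at most $Cn$ and $L_1$ norm at most $C$. It follows that
$$\|\hat q_j-q_j^0\|_{(2)}\le C(\epsilon+n^{-1})h^{-2k}\bar\tau_j+n^{-2}. \tag{3.1}$$
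Now $q_j^0$ is a two-sample U-statistic with mean $q_j$. Its linear projections are bounded by $Ch^{s-2k}$, and its kernel has second moment at most $Ch^{-4k-1}$. Thus
$$\|q_j^0-q_j\|_{(2)}\le Cn^{-1/2}h^{-2k}\{h^s+(nh)^{-1/2}\}\le Cn^{-1/2}h^{-2k}\bar\tau_j. \tag{3.2}$$

(i) Here all levels are coarse, and $nH^{4k+1}$ is a positive power of $n$. Therefore $\sum_{j\le J}h_j^{-2k}\bar\tau_j\le C$. By (3.1), $\hat\theta_k$ is within $C(\epsilon+1/n)$ in $L_2$ of
$$\sum_{j\le J}q_j^0=\int(\varphi_h*\hat F_1)^{(k)}(\varphi_h*\hat F_2)^{(k)}dx,\qquad h=h_J .$$
This statistic has bias $O(H^{2(s-k)})=o(n^{-1/2})$. Its degenerate part has variance $O(n^{-2}H^{-4k-1})=o(n^{-1})$. Its linear part is the integral of $(-1)^k\varphi_h*\varphi_h*f^{(2k)}$ against $\hat F_1+\hat F_2-2F$.

By Lemma 1 and the Hölder condition, the integrand converges to $(-1)^kf^{(2k)}$ uniformly in $x$ and $F$. This gives (2.6) with $X_i^0$ in place of $X_i$. Since $f^{(2k)}$ is bounded, returning to the $X_i$ costs at most $Cn^*/n$. The remaining assertions follow from (2.6).

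(ii) At $\epsilon=n^{-1/2}$ we have $\Delta_n\le Cn^{-\gamma}$. We may therefore assume $\epsilon\ge n^{-1/2}$, and must show that the error is of order $\epsilon+H^{2(s-k)}$. Put $\tau_*=H^s+(nH\ell)^{-1/2}\kappa^{-1}$. Then
$$\epsilon\tau_*\le2H^{2s},\qquad \tau_*\ge ce^{\kappa/10}H^s. \tag{3.3}$$
The first inequality follows from (2.2). The second is trivial for bounded $\kappa$. For large $\kappa$ we are in (H), and $\Lambda/\kappa^2\ge e^{\kappa/2}$. The maximum in (2.2) is then its second term, and
$$\tau_*/H^s\ge H^s/\epsilon=(\Lambda/\kappa^2)^{s/(4s+1)}\ge e^{\kappa/10}.$$

If $H>n^{-1/(2s+1)}\log n$, then $\bar\tau_j\le Ch_j^s$ for all $j\le J$. Otherwise the coarse levels have $d_j>\log^2n$, while $\sqrt\ell\,\kappa\le C\log^{3/2}n$. Since $s\ne2k$, in either event
$$\sum_{j\text{ coarse}}h_j^{-2k}\bar\tau_j\le C(1+H^{-2k}\tau_*).$$
By (3.1)–(3.3), the coarse levels contribute at most $C(\epsilon+H^{2(s-k)})$. So do the levels $j>J$, by Lemma 1.

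For the fine levels, let $\mathcal E$ be the event that, at each such level, every flagged cell has $P$-mass above $2\bar fh$ and every unflagged cell has mass at most $16\bar fh$. We have $nh\ge cn^{3/5}$, so Chernoff's bounds give $\Pr(\mathcal E^c)\le Ce^{-\sqrt n}$. To sum over the infinitely many light cells, use $\Pr\{\mathrm{Bin}(n,p)\ge x\}\le(enp/x)^x$ and retain one factor $p$.

The Poisson number is too large with probability at most $e^{-cn}$. Because $\hat\theta_k$ is bounded, both exceptional events are negligible. We therefore work with an unrestricted Poisson process, conditionally on a first half of the sample for which $\mathcal E$ holds. We shall prove
$$\|\hat q_j-q_j\|_{(2)}\le Ch^{-2k}(\epsilon\tau_j+y^{-R}h^{2s}). \tag{3.4}$$

This suffices. The second terms sum to $O(H^{2(s-k)})$, because $R\delta>2s$. For the first terms there are two ranges.

* If $d_j\le\kappa$, then $e^{\kappa/20}h_j^s\le e^{\kappa/20}\kappa^sH^s\le C\tau_*$ by (3.3), so $\tau_j\le Cd_j^\delta\tau_*$.
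* If $d_j>\kappa$, then $\tau_j\le Cd_j^\delta\{h_j^s+(nh_j\ell)^{-1/2}\}$. Here $\sum_{d_j>\kappa}d_j^{\delta-2k-1/2}\le C/\kappa$. Also $\sum d_j^\delta h_j^{s-2k}$ is $O(H^{s-2k})$ if $s<2k$, by the choice of $\delta$. If $s>2k$ it is $O(1)$, because $H\le n^{-1/(2s+1)}\log n$ and $d_j\le\log^2n$.

Hence $\sum_{j\text{ fine}}h_j^{-2k}\tau_j\le C(1+H^{-2k}\tau_*)$, and (3.3) applies again.

*Properties of the windows.* Fix a fine level. For $n$ large $Nh\le1$. Since $s>1$,
$$Nh^s\le(Nh)^s\le C\tau/y. \tag{3.5}$$
The moment conditions on $\varphi$ and two integrations by parts give
$$G(z)=1+O(|z|^R)\quad(|z|\le1),\qquad |G(z)|\le C(1+|z|)^{-1}e^{|\operatorname{Im}\sqrt z|}. \tag{3.6}$$
The identity $|\operatorname{Im}\sqrt z|^2=(|z|-\operatorname{Re}z)/2$ implies
$$|\operatorname{Im}\sqrt{z+z'}|\le|\operatorname{Im}\sqrt z|+|z'|^{1/2}. \tag{3.7}$$
Completing the square in the definition of $W$, we get, for all complex $t$,
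$$|W(t)|\le C\exp\Big\{\frac{\kappa_j}{2A}+\frac{|\operatorname{Im}t|}{A\kappa_j\tau}\Big\}. \tag{3.8}$$
For real $t\ge-C\tau$, (3.6) gives the better bounds
$$|W(t)|\le C(1+|t|/\tau)^{-1},\qquad|1-W(t)|\le C\min(1,|t|/\tau)^R. \tag{3.9}$$
Multiplicative constants may depend on $A$. Constants inside exponents will not.

*The bias.* Write $P=u\,dx+\Gamma$. In (H) take $u=(1-\epsilon)f$ and $\Gamma=\epsilon Q\ge0$. In (V) take $u=f$ and $\Gamma=P-F$. Put
$$\mu_0=a_h*u,\quad \nu_0=b_h*u,\quad \Gamma_h=w_h*|\Gamma|,\quad \Gamma_I=|\Gamma|(I^*)/|I|.$$
Then $\sum_I\Gamma_I|I|\le10\epsilon$ and $\int_I\Gamma_h\le C\Gamma_I|I|$. On $I$ we have $\Gamma_h\le CN\Gamma_I$ and $|\mu-\mu_0|+|\nu-\nu_0|\le C\Gamma_h$. We claim that
$$\Big|\Phi_I(P)-\int_I\mu_0\nu_0\Big|\le C\tau\Gamma_I|I|+Cy^{-R}\int_I|\mu_0\nu_0|. \tag{3.10}$$

Suppose first that $\Gamma_I>\tau$. By (3.6) and (3.8),
$$|\Phi_I(P)|\le Ce^{\kappa_j/(2A)}|I|\,V_I|G(V_I/\rho^2)|\le Ce^{\kappa_j/(2A)}\kappa_j^2N^{-1/2}\tau^2|I|.$$
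This is at most $C\tau^2|I|$ if $A>20s$. Also $|\mu_0\nu_0|\le Ch^{2s}\le C\tau^2$. So (3.10) holds.

Suppose next that $\Gamma_I\le\tau$. By Lemma 1 and (3.5), on $I$,
$$t=w_h*\Gamma+O(\tau/y+\Gamma_I).$$
In (H) the first term equals $\Gamma_h\ge0$. In (V) we have $N=2$, so $\Gamma_h\le C\tau$. In both models, therefore, $t\ge-C\tau$ and $1+\Gamma_h/\tau\le C(1+|t|/\tau)$. By (3.9),
$$|(\mu\nu-\mu_0\nu_0)W(t)|\le C\frac{h^s\Gamma_h+\Gamma_h^2}{1+\Gamma_h/\tau}\le C\tau\Gamma_h,$$
$$|1-W(t)|\le C\{y^{-R}+(\Gamma_h+\Gamma_I)/\tau\}.$$
Further, $V_I^{1/2}\le C(h^s+N^{1/2}\Gamma_I)$ and $\rho\ge\tau N^{-1/4}$. Thus (3.5) and (3.6) give
$$|1-G(V_I/\rho^2)|\le C(y^{-R}+N^{3/4}\Gamma_I/\tau).$$
Now $G$ is bounded on $[0,\infty)$, and $N^{3/4}|\mu_0\nu_0|\le C\tau^2$ by (3.5). The last three displays therefore prove (3.10).

If $I$ is not kept, then $I^*$ contains a cell of $P$-mass above $2\bar fh$. Hence $\Gamma_I\ge c/N$, and
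$$\int_I|\mu_0\nu_0|\le CNh^{2s}\Gamma_I|I|\le C\tau\Gamma_I|I|.$$
Finally, $\int|\mu_0\nu_0|\le Ch^{2s}$, and $\int\mu_0\nu_0$ differs from $h^{2k}q_j$ by at most $C\epsilon h^{2s}$. Summing over $I$ and using Lemma 2, we find that the bias of $\hat q_j$ satisfies (3.4).

*The variance.* Let $I$ be kept, and let $hp_I$ be the largest $P$-mass of a cell in $I^*$. Then $p_I\le16\bar f$ and $\sum_Ip_I\le5/h$. We may assume $p_I>0$, since otherwise $\hat\Phi_I=0$. Put
$$\sigma=\tau\kappa_j\sqrt\ell\ge(nh)^{-1/2},\qquad z^2=16\bar f\,nh\sigma^2/p_I\ge1.$$
A tilde will denote a quantity computed from $P+zZ$. At each point of $I$, the variables $\tilde\mu-\mu$, $\tilde\nu-\nu$ and $\tilde t-t$ are centred complex Gaussian with variance at most $C\sigma^2$. By (3.8),
$$\|W(\tilde t)\|_{(8)}\le Ce^{\ell/(2A)+C\ell/A^2},\qquad\|\tilde\mu\tilde\nu\|_{(8)}\le C(\mu^2+\nu^2+\sigma^2). \tag{3.11}$$

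Regard $v=(\mu,\nu)$ and $Y=(\tilde\mu-\mu,\tilde\nu-\nu)$ as elements of $L_2(I,dx/|I|)^2$. Let a dot denote the bilinear inner product, so that
$$\tilde V_I=V_I+2v\cdot Y+Y\cdot Y.$$
The covariance of $Y$ has trace at most $C\sigma^2$. Its operator norm is at most $C\sigma^2/N$. Indeed, for $g$ supported in $I$, the Cauchy–Schwarz inequality gives
$$\int\Big\{\int_I g(x)a_h(x-x')\,dx\Big\}^2dP(x')\le C\int_Ig^2\,(|a_h|*P)\,dx\le Cp_I\int_Ig^2dx,$$
and similarly for $b$.

Consequently $Y\cdot Y=\sum\lambda_i\zeta_i^2$, where the $\zeta_i$ are independent standard complex normal variables and $\sum\lambda_i^2\le C\sigma^4/N$. The $\zeta_i^2$ are centred and subexponential. By Bernstein's inequality, $|Y\cdot Y|^{1/2}$ is subgaussian with scale $C\sigma N^{-1/4}$. The same is true of $\zeta=v\cdot Y/\|v\|$, which we take to be 0 if $v=0$.

Since $\tilde V_I=(\|v\|+\zeta)^2+Y\cdot Y-\zeta^2$, (3.7) gives
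$$|\operatorname{Im}\tilde V_I^{1/2}|\le2|\zeta|+|Y\cdot Y|^{1/2}.$$
We also have $V_I\le2|\tilde V_I|+6\|Y\|^2$ and $\sigma N^{-1/4}/\rho=\sqrt\ell/A$. Therefore (3.6) and Hölder's inequality yield
$$(V_I+\sigma^2)\|G(\tilde V_I/\rho^2)\|_{(4)}\le C\sigma^2e^{C\ell/A^2}. \tag{3.12}$$
Fix $A$ large enough. By (3.11), (3.12) and the inequalities of Minkowski and Hölder,
$$\|\Phi_I(P+zZ)\|_{(2)}\le C|I|\sigma^2e^{\ell/8}.$$
Estimators belonging to disjoint sets $I^*$ are independent. Lemma 2 now gives
$$\operatorname{var}\sum_{I\text{ kept}}\hat\Phi_I\le C\sum_I\frac{p_I}{nh\sigma^2}(Nh)^2\sigma^4e^{\ell/4}\le\frac{C}{n}N^2\kappa_j^2\,\ell\, e^{\ell/4}\tau^2\le \frac{Ce^\ell\tau^2}{n}\le C\epsilon^2\tau^2.$$
We used $\kappa_j\le\ell$, $N\le2e^{\ell/20}$ and $n\epsilon^2\ge1$. This proves (3.4), and the theorem. □

*Proof of Theorem 2:* It is enough to treat each term of $\Delta_n$ separately. Let $f_0$ be a $C^\infty$ density which is positive precisely on a bounded interval and equals a constant $f_*$ on $[-1,2]$. After a sufficient dilation we may assume that it satisfies the conditions of $\mathbf F$ with $L/4$ in place of $L$. All densities below have the same support as $f_0$, which accounts for the last assertion of the theorem.

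*The terms $n^{-1/2}$ and $\epsilon$.* The function $f_0^{(2k)}$ is not constant on $\{f_0>0\}$. So there is a $C^\infty$ function $\chi_0$, compactly supported in that set, with $\int\chi_0=0$ and $\int f_0^{(k)}\chi_0^{(k)}\ne0$. For small $x>0$, the density $f_x=f_0+x\chi_0$ belongs to the class and changes $\theta_k$ by at least $cx$.

For $x=cn^{-1/2}$, the laws of the two samples are close in total variation. For $x=c\epsilon$ we have $f_0\ge(1-\epsilon)f_x$, so $P=F_0$ is compatible with both densities.

From now on we are in the irregular case. Fix a nonzero $C^\infty$ function $0\le\phi\le1$ supported in $(0,1)$. For dyadic $h\le1$ put
$$\phi_i(x)=\phi(x/h-i)\quad(0\le i<1/h),\qquad\eta=c_0h^s,$$
where $c_0$ is small. We extend the notation $\theta_k$ to functions which are not densities.

*The term $\epsilon^{2(s-k)/s}$.* Take $h^s\le\epsilon<(2h)^s$ and $u=f_0-\eta\sum\phi_i$. Then $f_1=u/\int u$ belongs to the class, and $f_0\ge(1-\epsilon)f_1$. Since $k\ge1$ and $f_0$ is constant on $[0,1]$,
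$$\theta_k(f_1)\ge\theta_k(u)\ge\theta_k(f_0)+cc_0^2h^{2(s-k)}.$$
Again $P=F_0$ is compatible with both.

*The second term of (2.1).* Let $H=\{\epsilon^2/(n\ell\kappa^2)\}^{1/(4s+1)}$. For a large constant $C_1$ we may assume
$$\epsilon\ge n^{-1/2},\qquad H^s\ge C_1\epsilon,\qquad H^{2(s-k)}\ge C_1\epsilon, \tag{3.13}$$
because otherwise this term is at most a constant multiple of another one. The constants $c,C$ below do not depend on $c_0$ or $C_1$. Take $h\le H<2h$, and put
$$r=\lceil\ell\rceil,\qquad \beta_0=2nhf_*^{-1}\int\phi^2,\qquad B=\{r/(e^2\beta_0)\}^{1/2},\qquad\tau=B/(r\kappa).$$
Then $h$ and $B$ tend to 0, and $\tau\asymp H^{2s}/\epsilon\ge H^s$. In particular $\eta\le\tau/4$ for small $c_0$.

Apply Lemma 3 with $M=0$ in (V) and $M=\tau/h^s$ in (H). Its hypothesis holds in (H). Indeed, either $\kappa=\ell\ge r/2$, or $\kappa=\log(e+\Lambda)$ and
$$M\le CH^s/\epsilon=C(\Lambda/\kappa^2)^{s/(4s+1)}\le Ce^\kappa.$$
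We obtain a measure $\lambda$ with
$$\int\omega\,d|\lambda|\le C\eta^2/\tau\le Cc_0^2\epsilon. \tag{3.14}$$
Its positive and negative parts $\lambda^\pm$ have a common mass $\lambda_0\le C\eta^2/\tau^2\le1/2$. The probability measures
$$\pi_0=\tfrac12\lambda^++(1-\tfrac12\lambda_0)\delta_0,\qquad
\pi_1=\tfrac12\lambda^-+\tfrac14(\delta_\eta+\delta_{-\eta})+\tfrac12(1-\lambda_0)\delta_0$$
have equal moments up to order $r$.

Draw $\xi_i$, $0\le i<1/h$, independently from $\pi_0$ or from $\pi_1$, and record the mixture component from which each came. Call $i$ an *outlier* if the component is $\lambda^\pm$, and a *signal* if it is $\delta_{\pm\eta}$. Put
$$\bar u=f_0+\sum_i\xi_i\phi_i,\qquad S=\sum_{i\text{ signal}}\xi_i\phi_i,\qquad u=f_0+S-D.$$
In (V) we take $D=0$. In (H) we construct $D$ so that $u\le\bar u$, as follows.

Fix a $C^\infty$ function $0\le\chi\le1$, equal to 1 on $[0,1]$ and supported in $[-1,2]$. Let $v_l=c_1(2^lh)^s$, with $c_1$ a small constant. For each outlier with $\xi_i<0$, take the least $l\ge0$ such that $v_l\ge|\xi_i|$. Mark the dyadic interval of length $2^lh$ which contains $[ih,(i+1)h)$. For $n$ large its length is at most 1. Let $D$ be the sum, over the distinct marked intervals $[x_0,x_0+2^lh)$, of the functions
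$$v_l\,\chi\{(x-x_0)/(2^lh)\}.$$
Then $u\le\bar u$ and $\|D\|_\infty\le C(B+h^s)$. For each $l$ the supports have bounded overlap. Since $0<\alpha<1$, it follows that
$$|D^{(m)}(x+\xi)-D^{(m)}(x)|\le Cc_1\sum_l\min\{(2^lh)^\alpha,|\xi|(2^lh)^{\alpha-1}\}\le Cc_1|\xi|^\alpha .$$
Similarly $\|D^{(2k)}\|_\infty\le C(1+h^{s-2k})$. For small $c_0,c_1$ and large $n$, therefore, $u$ and $\bar u$ are nonnegative, and $u$ satisfies the Hölder conditions with constant $L/2$.

The interval marked by outlier $i$ adds at most $Cv_l2^lh$ to $\int D$. This is at most $Ch\,\omega(\xi_i)$. For $l=0$ use $h^s\le C\tau$. For $l\ge1$ use $v_l\le2^s|\xi_i|$ and $2^l\le v_l/v_0$.

By (3.14) and the inequalities of Markov and Chebyshev, under either prior the following hold with probability at least $0.99$:
$$\|\bar u-u\|_1+\|D\|_1\le Cc_0^2\epsilon,\qquad\Big|\int S\Big|\le C\eta h^{1/2},$$
and, under $\pi_1$, there are at least $1/(4h)$ signals.

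On this event let $F$ and $P$ have densities $u/\int u$ and $\bar u/\int\bar u$. For small $c_0$ we have $F\in\mathbf F$, and $(F,P)$ belongs to the model. In (H) this is because $P\ge(\int u/\int\bar u)F\ge(1-\epsilon)F$. Moreover
$$\theta_k(F)=\theta_k(f_0)+\|S^{(k)}-D^{(k)}\|_2^2+O(\eta h^{1/2}+c_0^2\epsilon).$$
Under $\pi_0$ we have $S=0$. Under $\pi_1$ we have $\|S^{(k)}\|_2^2\ge cc_0^2h^{2(s-k)}$. By (3.13),
$$\|D^{(k)}\|_2^2+c_0^2\epsilon\le\|D\|_1\|D^{(2k)}\|_\infty+c_0^2\epsilon\le CC_1^{-1}c_0^2h^{2(s-k)}.$$
Also $\eta h^{1/2}=o(h^{2(s-k)})$, because $s<2k+1/2$. For $C_1$ large, the values of $\theta_k(F)$ under the two priors are thus separated by $cc_0^2H^{2(s-k)}$.

It remains to show that the priors cannot be distinguished. Suppose we observe a Poisson process of intensity $2n\bar u$. On the event above it has at least $n$ points with probability tending to one, and $n$ of them chosen at random form a sample from $P$. Under either prior, the restrictions of the process to the $1/h$ cells are independent.

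Let $\mathcal L_\xi$ be the likelihood ratio, in one cell, of amplitude $\xi$ to amplitude 0. Then $E_0\mathcal L_\xi\mathcal L_{\xi'}=\exp(\beta_0\xi\xi')$. Since $\pi_0\{0\}\ge1/2$, the chi-square divergence between the two mixtures in one cell is at most
$$2\sum_{q\ge1}\frac{\beta_0^q}{q!}\Big\{\int\xi^q\,d(\pi_1-\pi_0)\Big\}^2. \tag{3.15}$$
The integrals vanish for $q\le r$. For $q>r$ they are at most $Cc_0^2\epsilon B^{q-1}$ in absolute value, by (3.14). As $\beta_0B^2=r/e^2$, (3.15) is at most $Cc_0^4\epsilon^2\beta_0e^{-r}$.

The Kullback–Leibler divergence between the full mixtures is therefore at most $Cc_0^4n\epsilon^2e^{-r}\le Cc_0^4$. For small $c_0$ their total variation distance is below $0.1$. An estimator whose error exceeded a third of the separation with probability less than $1/4$, throughout the model, would give a test whose two error probabilities sum to at most $0.52+o(1)$. This is impossible.

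*The term $n^{-\gamma}$.* Use the same argument with $\lambda=0$, $D=0$ and $h\asymp n^{-2/(4s+1)}$, so that $P=F$. Now (3.15) is at most $C\beta_0^2\eta^4$, and the total divergence is at most $Cc_0^4n^2h^{4s+1}\le Cc_0^4$. This is essentially the argument of Bickel and Ritov. □

*Proof of Lemma 1:* Taylor's formula with integral remainder, the vanishing moments and Minkowski's inequality give
$$\|\varphi_h*f^{(i)}-f^{(i)}\|_p\le Ch^{s-i},\qquad i\le m.$$
Since $\|\varphi^{(i)}*f\|_p\le\|\varphi^{(i)}\|_p$, the norms $\|f^{(i)}\|_p$ are bounded. For $j\ge1$ the kernels $a,b$ have vanishing moments of orders $0,\dots,m$, and the same argument bounds their convolutions with $f$. At level 0 the bound is immediate.

Next,
$$\|(\varphi_h*f)^{(k)}\|_2^2-\|(\varphi_{2h}*f)^{(k)}\|_2^2=\int\{(\varphi-\varphi_2)_h*f\}^{(k)}\{(\varphi+\varphi_2)_h*f\}^{(k)}dx .$$
For $h=h_j$, $j\geq1$, this equals $q_j$ after $m+1$ integrations by parts. Finally $\varphi_h*f^{(k)}\to f^{(k)}$ in $L_2$, and $|q_j|\le Ch_j^{2(s-k)}$. □

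*Proof of Lemma 2:* Write $\Phi=\Phi_I$, and let $\Phi_q(P;x_1,\dots,x_q)$ be its $q$-th derivative at $P$ in the directions $\delta_{x_1},\dots,\delta_{x_q}$. By (3.6) and (3.8), $\Phi$ grows at most exponentially in the total variation norm of its argument. Cauchy's inequality gives $|\Phi_q(0;\cdot)|\le C_n^{q+1}$ for some finite $C_n$. Thus $|\hat\Phi|$ is bounded by an exponential function of the number of points, and has all moments.

The formula for the factorial moments of a Poisson process gives
$$E\hat\Phi=\sum_q\frac1{q!}\int\Phi_q(0;\cdot)\,dP^q=\Phi(P).$$
In the same way, the $q$-th difference of $\hat\Phi$ under addition of the points $x_1,\dots,x_q$ has expectation $(n')^{-q}\Phi_q(P;x_1,\dots,x_q)$.

We use the Fock space identity of Last and Penrose (2011). It states that the variance of a square integrable functional of a Poisson process is the sum over $q\ge1$ of $1/q!$ times the squared $L_2$ norm of its expected $q$-th difference. The norm is taken with respect to the $q$-th power of the intensity. Hence
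$$\operatorname{var}\hat\Phi=\sum_{q\ge1}s_q,\qquad s_q=\frac1{q!\,(n')^q}\int\Phi_q(P;\cdot)^2dP^q .$$

On the other hand, expand $\Phi(P+zZ)$ in powers of $z$. Products of two unconjugated linear forms in $Z$ have mean zero. By Wick's formula, the coefficient of $z^q$ therefore has mean square modulus $s_q$. The law of $Z$ is invariant under multiplication by $e^{i\vartheta}$, so Parseval's identity gives
$$E|\Phi(P+zZ)|^2=\sum_{q\ge0}z^{2q}s_q .$$
This is the isometry of Bargmann (1961). For $z\ge1$ the sum is at least $z^2\operatorname{var}\hat\Phi$. □

*Proof of Lemma 3:* Let $p$ have degree at most $r$, with $|p|\le\omega$ on $[-B,B]$. It suffices to prove that $|p''|\le C/\tau$ on $[-\tau/4,\tau/4]$. The functional in the lemma then has norm at most $C\eta^2/\tau$ with respect to $\sup|p|/\omega$, and the Hahn–Banach and Riesz theorems provide $\lambda$.

Put $p^*(\zeta)=p(B\sin\zeta)/\tau$, a trigonometric polynomial of degree at most $r$. We first show that
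$$|p^*(\zeta)|\le e^{C\kappa}\qquad(\zeta\in\mathbb C,\ |\zeta|\le\kappa/r). \tag{3.16}$$
If $M\le C'e^\kappa$, then $|p^*(\zeta)|\le e^{C\kappa}(1+r|\zeta|)^2$ for real $\zeta$. The function $p^*(\zeta)e^{ir\zeta}(1-ir\zeta)^{-2}$ is bounded and analytic in the upper half plane. It is therefore bounded there by its supremum on the real line. This and the symmetric argument in the lower half plane give (3.16).

If instead $r\le2\kappa$, use $|p|\le\tau(1+r\kappa)$ on $[0,B]$. The Bernstein–Walsh inequality gives $|p(x)|\le C^r\tau(1+r\kappa)$ for complex $|x|\le2B$, and (3.16) follows again.

Now consider, on the upper half of the unit disc,
$$U(z)=p^*(\kappa z^2/r)\,(1-i\kappa z)^{-2}.$$
For real $z$ we have $\sin(\kappa z^2/r)\ge0$, so $|p^*(\kappa z^2/r)|\le1+\kappa^2z^2$ and $|U(z)|\le1$. On the semicircle $|U|\le e^{C\kappa}$, by (3.16). The harmonic measure of the semicircle at $z$ is
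$$\frac2\pi\arg\frac{1+z}{1-z}\le\frac4\pi|z|.$$
The maximum principle gives $\log|U(z)|\le C\kappa|z|$. Taking $|z|\le1/\kappa$, we find that $|p^*(\zeta)|\le C$ for $|\zeta|\le1/(r\kappa)$.

The image of this disc under $B\sin\zeta$ contains the disc $|x|\le\tau/2$. Thus $|p|\le C\tau$ there, and Cauchy's inequality gives the required bound on $p''$. □
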